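# A Randomized Strongly Polynomial Algorithm for Combinatorial Linear Programs Given by Most Violated Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs in $n$ variables, within a known box, whose possibly exponentially many inequalities are accessed through an oracle that returns a most violated one. The left-hand sides have polynomially bounded integer coefficients. The right-hand sides and the objective are arbitrary rationals. We give a Las Vegas algorithm that finds exact primal and dual optima with an expected number of oracle calls and arithmetic operations polynomial in $n$ alone. This extends Tardos's theorem to implicitly given programs. It yields randomized strongly polynomial oracle algorithms for the convex closure of an arbitrary set function, the configuration LP of a combinatorial auction, and multimarginal optimal transport. We also show that exponentially many calls are needed if the algorithm is deterministic, or if the oracle may return any violated inequality.

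**Keywords:** Strongly polynomial algorithms, cutting planes, column generation, discrete Newton's algorithm, demand oracles, isolation lemma

## 1 Introduction

Let $A$ be a set of integer vectors in $[-M,M]^n$, called *rows*, and let $b:A\to\mathbb Q$ be arbitrary. Neither is given explicitly. An oracle takes a point $x$ and either confirms that $a\cdot x\le b(a)$ for all rows, or returns a row maximizing $a\cdot x-b(a)$ together with $b(a)$. We wish to solve

$$\max\{c\cdot x:\ a\cdot x\le b(a)\text{ for all }a\in A,\ \ Fx\le d,\ \ \|x\|_\infty\le R\},\tag{1}$$

where the integer matrix $F$ and the rational data $c,d,R$ are explicit. The basic example is the polyhedron $P(f)=\{x:x(S)\le f(S)\text{ for all }S\subseteq[n]\}$ of a set function $f$. There $M=1$, and the oracle minimizes $f(S)-x(S)$.

The usual approach to (1) is to generate most violated inequalities one after another. When $x$ is confined to a line, this is the discrete Newton's algorithm. It takes a strongly polynomial number of iterations if $f$ is modular on an arbitrary family of sets [Radzik, 1998] or submodular on all sets [Goemans et al., 2017]; see also [Dadush et al., 2021] and [Gupta and Zhu, 2026]. Both results rest on the shortness of geometric sequences of function values. For example, Goemans, Gupta and Jaillet show that a nonnegative submodular function takes only $O(n^2)$ different orders of magnitude.

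We ask whether most violated inequalities still give a strongly polynomial algorithm when we search the whole space and assume nothing about $f$. The slacks at the optimum can then have exponentially many orders of magnitude. Nevertheless, the answer is yes, provided that we use randomization.

**Theorem 1.** *There is a randomized algorithm that finds optimal primal and dual solutions of (1), or reports infeasibility. It is always correct. Its expected number of oracle calls and arithmetic operations is polynomial in $n$, $M$ and the encoding length of $F$, independently of $b,c,d$ and $R$.*

Arithmetic operations include comparisons. All numbers computed have encoding length polynomial in $n$, $M$, and the lengths of the explicit data and of the values $b(a)$. The algorithm is thus strongly polynomial whenever $M$ and the length of $F$ are polynomially bounded. The degree of the polynomial is large, and we have not tried to reduce it.

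We obtain Theorem 1 from its column generation form,

$$\min\Big\{\sum_{a\in A}\lambda_ab(a):\ \sum_{a\in A}\lambda_aa=z,\ \ \sum_{a\in A}\lambda_a=1,\ \ \lambda\ge0\Big\}.\tag{2}$$

A *simplex* is a set of $n+1$ affinely independent rows. We say that it *contains* a point if its convex hull does.

**Theorem 2.** *Suppose that an oracle returns, for any $p\in\mathbb Q^n$, a row maximizing $p\cdot a-b(a)$ and its value $b(a)$. Given $z\in\mathbb Q^n$, a simplex $B_0$ containing $z$, and the values of $b$ on $B_0$, a Las Vegas algorithm solves (2) and its dual with an expected number of calls and arithmetic operations polynomial in $n$ and $M$.*

**Corollary 1.** *The following problems have Las Vegas strongly polynomial algorithms, given an evaluation oracle and the oracle indicated.*

1. *Evaluating the convex closure of any $f:2^{[n]}\to\mathbb Q$ at a point of $[0,1]^n$, with an oracle minimizing $f(S)-p(S)$.*
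2. *Solving the configuration LP of a combinatorial auction and its dual, with demand oracles for monotone valuations satisfying $v_i(\emptyset)=0$. This gives Walrasian prices whenever they exist.*
3. *Discrete multimarginal optimal transport with an arbitrary cost $C(t_1,\dots,t_k)$, with an oracle minimizing $C(t)-\sum_ip_i(t_i)$.*

The standard algorithms for these problems use the ellipsoid method, and their bounds depend on the encoding length of the function values [Grötschel et al., 1988], [Blumrosen and Nisan, 2009], [Altschuler and Boix-Adserà, 2023].

Previous strongly polynomial results do not remove this dependence. The bound of [Tardos, 1986] is independent of $b$ and $c$ but grows with the number of inequalities, as does the recent bound for general linear programs in [arXiv:2612.15390]. The preprocessing of [Frank and Tardos, 1987] shortens $c$, but it cannot be applied efficiently to an exponentially long vector $b$. The closest result in the oracle model is that of [Dadush et al., 2022], whose bound is independent of $c$ but depends on a condition number of $(A,b)$. The method of [Jiang, 2022] needs minimizers of small encoding length. Parametric search [Megiddo, 1979] needs access to the code of the oracle, and the method of [Clarkson, 1995] needs to sample from the inequalities.

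Our algorithm calls the oracle at randomly perturbed points. In Section 2 we show that a bounded potential drops whenever the rows found in this way become irrelevant. This replaces the bound on geometric sequences. A Newton step in $n$ dimensions needs $n+1$ independent rows of small slack at once. In Section 3 we obtain them by steering the average of the sampled rows toward fixed targets.

Section 4 shows that three features of Theorems 1 and 2 are necessary: the randomization, the polynomial dependence on $M$, and the use of most violated inequalities.

## 2 Perturbed maximizers

Let $g$ be uniform on $\{1,\dots,N\}^n$ and put $\Gamma=nMN$, so that $|g\cdot a|\le\Gamma$ for every row. Given $\varphi:A\to\mathbb R$, $s:A\to\mathbb R_+$ and a *scale* $T>0$, define

$$H(T)=\mathbb E\max_{a\in A}\big(\varphi(a)+g\cdot a-s(a)/T\big).$$

This function is nondecreasing in $T$. Expected perturbed maxima were used to measure the size of a set family in [Barvinok and Samorodnitsky, 2001]. The first half of the next proof is the isolation lemma [Mulmuley et al., 1987], in the form given by [Klivans and Spielman, 2001].

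**Lemma 1.** *Let $\hat a$ attain the maximum at scale $T$, with ties broken arbitrarily. For $0<t\le T/2$,*

$$\Pr[s(\hat a)\ge2t]\le H(T)-H(t)+4nM/N.$$

*Proof.* Call $g$ *isolating* if one row beats all others by at least 1 at scale $T$. If $g$ is not isolating, some row is less than 1 below a maximizer and differs from it in a coordinate $i$.

Fix the other coordinates of $g$. The maximum is then a convex piecewise linear function of $g_i$ with integer slopes in $[-M,M]$, so it has at most $2M$ breakpoints. The second row overtakes the maximizer at $g_i+1$ or at $g_i-1$. Hence there is a breakpoint at distance less than 1 from $g_i$. At most $4M$ integers $g_i$ have this property. Summing over $i$, the vector $g$ fails to be isolating with probability at most $4nM/N$.

Now lower the scale from $T$ to $t$. No row gains value. If $s(\hat a)\ge2t$, then $\hat a$ loses $s(\hat a)(1/t-1/T)\ge1$. If $g$ is also isolating, the maximum falls by at least 1. Taking expectations gives the claim. □

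The next lemma converts such an inequality into a bound on the number of iterations.

**Lemma 2.** *Consider a random process in which a round of scale $T>0$ is either the last, in which case we put $T^+=0$, or is followed by a round of scale $T^+\le T/2$. Let $\Psi$ be a fixed nondecreasing function whose values at the scales of all rounds lie in an interval of length $\Lambda$. Suppose that for some $\alpha>0$, conditionally on the past,*

$$\Pr[T^+\ge t]\le\alpha\big(\Psi(T)-\Psi(t)\big)+\tfrac14\qquad\text{for all }0<t\le T/2.$$

*Then the expected number of rounds is at most $8\alpha\Lambda+2$.*

*Proof.* Let $I=\{t\in(0,T/2]:\Psi(t)\ge\Psi(T)-1/(4\alpha)\}$. The event $T^+\in I$ is the union of the nested events $T^+\ge t$ for $t\in I$. Each has probability at most $1/2$, and hence so does their union.

A round with $T^+\notin I$ is the last one or decreases $\Psi$ by more than $1/(4\alpha)$. There are at most $4\alpha\Lambda+1$ such rounds, and the expected wait for each is at most 2. □

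## 3 Analysis of the algorithm

We work in the setting of Theorem 2, and $\|\cdot\|$ is the Euclidean norm. A rational vector is *short* if its encoding length is polynomial in $n$ and $M$. A positive integer is *moderate* if it is short and is fixed in advance as a function of $n$ and $M$. We use two standard tools.

**Fact 1** [Frank and Tardos, 1987]. *Given $w\in\mathbb Q^m$ and an integer $U\ge1$, one can find in strongly polynomial time $\bar w\in\mathbb Z^m$ with $\|\bar w\|_\infty\le2^{4m^3}U^{m(m+2)}$ such that $\bar w\cdot h$ and $w\cdot h$ have the same sign for all integer $h$ with $\|h\|_1<U$.*

**Fact 2** (central-cut ellipsoid method; [Grötschel et al., 1988], Theorem 3.2.1). *There is a procedure, running in time polynomial in $n$ and $L$, that proposes rational points $y_k$ and receives in reply nonzero vectors $u_k$ of encoding length at most $L$. When it stops, the set $\{y:\|y\|\le1,\ u_k\cdot(y-y_k)\le0\text{ for all }k\}$ contains no ball of radius $2^{-L}$.*

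Define

$$b^*(p)=\max_{a\in A}\,(p\cdot a-b(a)),\qquad s_p(a)=b^*(p)-p\cdot a+b(a),\qquad G(p)=b^*(p)-p\cdot z.$$

The *slack* $s_p$ is nonnegative and has minimum zero. The dual of (2) is to minimize the convex function $G$, and the optimal value of (2) is $-\min G$. A call at $p$ gives $G(p)$ and a subgradient $a-z$ of norm at most $2nM$.

By complementary slackness, it suffices to find $p$ and a simplex containing $z$ on which $s_p$ vanishes. We first make $z$ short and generic. A *grid hyperplane* is a hyperplane spanned by integer points of $[-M,M]^n$.

**Lemma 3.** *In strongly polynomial time one can find a short $\tilde z$ contained in $B_0$ such that every simplex containing $\tilde z$ contains $z$, and $\tilde z$ has distance at least $1/\kappa_0$ from every grid hyperplane, where $\kappa_0$ is moderate.*

*Proof.* Every grid hyperplane has an affine equation $h=0$ with integer coefficients of absolute value at most $n!M^n$. Apply Fact 1 to $(z,1)$ and divide by the last coordinate. This gives a short $z'$ at which every such $h$ has the same sign as at $z$. With $z_0$ the barycenter of $B_0$, put

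$$\tilde z=z'+\delta(z_0-z')+(\delta^2,\delta^3,\dots,\delta^{n+1}).$$

Then $h(\tilde z)$ is a nonzero polynomial in $\delta$ with short coefficients. For a sufficiently large moderate $1/\delta$, its sign is that of its lowest nonzero coefficient. Thus $h(\tilde z)\ne0$, and $h(\tilde z)>0$ implies $h(z)\ge0$. This proves the claim about simplices.

If $h\ge0$ is a facet inequality of $B_0$, then $h(z')\ge0$ and $h(z_0)>0$, so $h(\tilde z)>0$. The distance bound holds because $h(\tilde z)$ is nonzero and short. □

From now on we write $z$ for $\tilde z$. It suffices to find $p$ and polynomially many rows of slack zero at $p$ whose convex hull contains $z$. Indeed, a basic solution of a linear system with short data then selects from them a simplex containing $z$, and this simplex also contains the original point.

Fix a minimizer $p^*$ of $G$. Write $s=s_{p^*}$ and $\operatorname{gap}(p)=G(p)-G(p^*)$. Every feasible $\lambda$ satisfies

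$$\sum_a\lambda_as_p(a)=G(p)+\sum_a\lambda_ab(a)\ \ge\ \operatorname{gap}(p),\tag{3}$$

with equality if $\lambda$ is optimal. By genericity, the support $B^*$ of a basic optimal solution is a simplex, and $s$ vanishes on it.

For a simplex $B$, let $p_B$ be the gradient of the affine function that agrees with $b$ on $B$. Moving to $p_B$ is our Newton step.

**Lemma 4.** *There is a moderate $\kappa$ such that, for all $p$ and all simplices $B$:*

*(i) $s_p(a)\le\kappa\operatorname{gap}(p)$ for $a\in B^*$;*

*(ii) $\|p-p^*\|\le\kappa\operatorname{gap}(p)$;*

*(iii) $\operatorname{gap}(p_B)\le\kappa\max_{a\in B}s(a)$.*

*Proof.* The barycentric coordinates of $z$ in $B^*$ are at least $1/(2nM\kappa_0)$, so equality in (3) gives (i).

For $a,a'\in B^*$ we have $(p-p^*)\cdot(a-a')=s_p(a')-s_p(a)$. Cramer's rule and (i) give (ii).

For $a,a'\in B$ we have $(p_B-p^*)\cdot(a-a')=s(a)-s(a')$. Cramer's rule bounds $\|p_B-p^*\|$, and (iii) follows because $G$ is $2nM$-Lipschitz. □

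Once an upper bound on the gap is known, we can gain polynomially many further bits of precision.

**Lemma 5.** *Given $\hat p$, a positive $\Delta\ge\operatorname{gap}(\hat p)$ and a moderate $U$, polynomially many calls and operations give $p$ with $\|p-p^*\|\le\Delta/U$ and with $(p-\hat p)/\Delta$ short.*

*Proof.* Substitute $p(y)=\hat p+2\kappa\Delta y$. By Lemma 4(ii), $p^*=p(y^*)$ with $\|y^*\|\le1/2$. Run Fact 2, replying to $y_k$ with a subgradient of $G$ at $p(y_k)$.

Some $y$ within $2^{-L}$ of $y^*$ satisfies $u_k\cdot(y-y_k)>0$ for some $k$, and then $G(p(y_k))\le G(p(y))$. The best point queried therefore has gap at most $4nM\kappa\Delta2^{-L}$. Apply Lemma 4(ii), with a sufficiently large polynomial $L$. □

### 3.1 A weaker result: estimating the gap

Before solving (2) exactly, we determine the order of magnitude of $\operatorname{gap}(p)$. The main step is a perturbed line search that finds a row of roughly minimum slack in a halfspace.

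**Lemma 6.** *Let $\omega$ be an affine function with integer coefficients and with $|\omega|<2^\ell$ on $[-M,M]^n$. Given $p$ and a row with $\omega\ge1$, one can find a row $a$ with $\omega(a)\ge1$ and*

$$s_p(a)\le\sigma^2\min\{s_p(a'):\omega(a')\ge1\},\qquad\text{where }\sigma=O(2^\ell n^2M^2),$$

*using $O(\ell^2n^2M^2)$ calls in expectation.*

*Proof.* In this proof take $N=16nM$, $\mu=2\Gamma+2$ and $\sigma=2(2^\ell\mu+\Gamma)$. We keep a current row $a$ with $\omega(a)\ge1$, and return it if its slack is zero. Otherwise we perform a round of scale $T=s_p(a)/\sigma^2$.

For each $j=0,\dots,\ell-1$, draw a fresh $g$ and let $a_j$ maximize

$$2^{-j}\mu\,\omega(a')+g\cdot a'-s_p(a')/T.\tag{4}$$

This takes one call, at $p+T(2^{-j}\mu\nabla\omega+g)$. If no $a_j$ has $\omega(a_j)\ge1$, return $a$. Otherwise replace $a$ by the row of least slack among those $a_j$ that do.

Comparison with a row of slack zero gives $s_p(a_j)\le\sigma T$. Hence the next scale is at most $T/\sigma$.

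Let $W(t)=\max\{\omega(a'):s_p(a')\le t\}$. If $W(T)\ge2^j$, the maximum of (4) is at least $\mu-\Gamma-1>\Gamma$, which forces $\omega(a_j)\ge1$. Taking $j=0$, we see that when a round returns $a$, every row with $\omega\ge1$ has slack greater than $T$. This proves the guarantee.

Every round except possibly the last has $W(\sigma T)\ge1$. Give it the *class* $j=\lfloor\log_2W(\sigma T)\rfloor$. Classes never increase. If $W(T)<2^j$, no later round has class $j$, because the next scale is at most $T/\sigma$.

It remains to count the rounds of class $j$ with $W(T)\ge2^j$, which are consecutive. Let $H(T)$ be the expected maximum of (4). In these rounds $0\le H(T)\le2\mu+\Gamma$, and the next scale is at most $s_p(a_j)/2$. By Lemma 1, Lemma 2 applies with $\Psi=H$ and $\alpha=1$. Each class therefore has $O(n^2M^2)$ rounds in expectation. □

**Lemma 7.** *There are a moderate $\kappa_1$ and a procedure* ESTIMATE$(p)$ *that, with polynomially many calls and operations in expectation, returns polynomially many rows whose convex hull contains $z$. Their largest slack $\Delta$ at $p$ satisfies*

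$$\operatorname{gap}(p)\le\Delta\le\kappa_1\operatorname{gap}(p).$$

*Proof.* Run Fact 2 with a sufficiently large polynomial $L$. Given $y_k$, let $\omega(a)=1+q\,y_k\cdot(a-z)$, where the short positive integer $q$ clears all denominators. Both $B_0$ and $B^*$ contain $z$, so each has a row with $\omega\ge1$. Lemmas 6 and 4(i) give a row $a_k$ with

$$y_k\cdot(a_k-z)\ge0\quad\text{and}\quad s_p(a_k)\le\kappa_1\operatorname{gap}(p).$$

Here $\kappa_1$ is moderate because $y_k$ and $z$ are short. Reply with $u_k=a_k-z$.

Suppose that at the end $z\notin\operatorname{conv}\{a_k\}$. The point of this hull nearest to $z$ is a convex combination of at most $n$ rows, so it lies on a grid hyperplane. By Lemma 3, some unit vector $w$ has $u_k\cdot w\le-1/\kappa_0$ for all $k$. Every $y$ within $2^{-L}$ of $w/2$ then satisfies $u_k\cdot y\le0\le u_k\cdot y_k$, contrary to Fact 2.

Hence $z\in\operatorname{conv}\{a_k\}$, and (3) gives $\operatorname{gap}(p)\le\Delta$. □

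### 3.2 Main result of Theorems 1 and 2

The algorithm maintains an affine bijection $\pi$, with linear part $Q$, that maps all rows of small slack into the unit ball. We update it by the usual shallow cut [Grötschel et al., 1988], in the following form.

**Lemma 8.** *Given a rational $\theta\ne0$, one can compute in polynomial time an affine map $\phi_\theta$ that sends $\{u:\|u\|\le1,\ \theta\cdot u\le\|\theta\|/(4n)\}$ into the unit ball. It has determinant at least $e^{1/(20n)}$ and dyadic coefficients of $O(\log 2n)$ bits.*

*Proof.* Let $t=\theta\cdot u/\|\theta\|$, and let $u_\perp$ be the component of $u$ orthogonal to $\theta$. On the given set, $\|u\|^2+\frac1n(t-\frac1{4n})(t+1)\le1$. Completing the square gives

$$\|u_\perp\|^2+\Big(1+\frac1n\Big)\Big(t+\frac{1-1/(4n)}{2(n+1)}\Big)^2\le1+\frac1{2n^2}.$$

The map that normalizes this ellipsoid along its axes has squared determinant at least $(1+1/n)e^{-1/(2n)}\ge e^{0.19/n}$. Multiply it by $1-1/(100n^2)$ and approximate its coefficients to a sufficiently small inverse polynomial precision. □

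We start from $\pi(x)=x/(nM)$. Put $J=\lceil20n\ln(n!\,(2nM)^n)\rceil$. After at most $J$ updates, $\pi$ is short. Hence a moderate $\kappa_2$ bounds both $\|Q^{-1}\|$ and $\max_a\|\pi(a)\|$. Set

$$\varepsilon=2^{-11}n^{-4},\qquad N=4nM/\varepsilon,\qquad \Gamma=nMN,\qquad \Theta=8n(2\Gamma+4)+1,$$

$$\eta=\varepsilon/2,\qquad K=(\Theta+2)^2/\varepsilon^2,\qquad \rho=2\big((\Theta+1)\kappa_2+\Gamma\big).$$

The *targets* are the $2n$ points $\pm e_i/(8n)$.

**Algorithm 1:** PERTURBED NEWTON'S ALGORITHM

Initially $\hat p=0$ and $\pi(x)=x/(nM)$.

1. Run ESTIMATE$(\hat p)$ to obtain $\Delta$. If $\Delta=0$, return $\hat p$ and the rows found. Otherwise set $T=\Delta/(2\kappa\kappa_1\rho)$.
2. *(A round begins.)* Use Lemma 5 to find $p$ with $\|p-p^*\|\le T/\kappa_2$.
3. For each target $\zeta$, set $\theta=0$ and repeat the following $K$ times.
   - Draw a fresh $g$ and call the oracle at $p+T(Q^{\top}\theta+g)$. Record the answer $a$ as a *sample*.
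   - Let $\theta'=\theta-\eta(\pi(a)-\zeta)$. If $\|\theta'\|\le\Theta$, set $\theta=\theta'$.
   - Otherwise *cut*: replace $\pi$ by $\phi_\theta\circ\pi$, replace $T$ by $T/\rho$, and go to Step 2.
4. Repeatedly remove a simplex from the list of the $2nK$ samples of this round, until none remains. Among the removed simplices $B$, choose one minimizing $G(p_B)$. Set $\hat p=p_B$ and go to Step 1.

The invariant is

$$\|\pi(a)\|\le1\quad\text{for every row with }s(a)\le\rho T.\tag{5}$$

It holds initially. It also implies that at most $J$ cuts have occurred. Indeed, the simplex $B^*$ has volume at least $1/n!$ and is mapped into the unit ball, so after $j$ cuts

$$(nM)^{-n}e^{j/(20n)}\le\det Q\le2^nn!.$$

Within a round, put $\xi=Q^{-\top}(p-p^*)/T$. Then $\|\xi\|\le1$, and each sample maximizes

$$(\theta+\xi)\cdot\pi(a)+g\cdot a-s(a)/T.\tag{6}$$

**Lemma 9.** *Suppose that (5) holds at the start of a round.*

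*(i) Every sample has $s(a)\le\rho T$ and $\|\pi(a)\|\le1$.*

*(ii) If there is no cut, Step 4 removes at least $K/(64n^3)$ simplices. If another round follows, its scale is at most $\max_{a\in B}s(a)/(2\rho)$ for every removed simplex $B$.*

*(iii) The next round, if any, has scale at most $T/2$ and satisfies (5).*

*Proof.* (i) The first two terms of (6) have a sum of absolute value at most $\rho/2$. Comparison with a row of $B^*$ gives $s(a)\le\rho T$, and then (5) applies.

(ii) The updates of $\theta$ telescope. For each target $\zeta$, the average of $\pi(a)$ over its $K$ samples is therefore within $\Theta/(\eta K)\le\varepsilon$ of $\zeta$.

Suppose that $m$ samples are removed. The images of the others lie on a hyperplane $v\cdot u=\gamma$ with $\|v\|=1$ and $|\gamma|\le1$. Thus every target satisfies

$$|v\cdot\zeta-\gamma|\le\varepsilon+2m/K.$$

Some coordinate has $|v_i|\ge1/n$, and for one of the targets $\pm e_i/(8n)$ the left side is at least $1/(8n^2)$. Hence $m\ge K/(32n^2)$, and the number of simplices is $m/(n+1)\ge K/(64n^3)$.

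For every removed $B$, Lemmas 7 and 4(iii) show that the new $\Delta$ is at most $\kappa_1\operatorname{gap}(p_B)\le\kappa\kappa_1\max_{a\in B}s(a)$. This gives the bound on the scale.

(iii) Without a cut, this follows from (i) and (ii). Suppose instead that the sample $a$ causes a cut. Since $\|\theta'\|>\Theta\ge\|\theta\|$ and $\|\pi(a)-\zeta\|\le2$, we have

$$\theta\cdot(\pi(a)-\zeta)\le2\eta\le1\quad\text{and}\quad\|\theta\|\ge\Theta-1.$$

Let $a'$ be any row with $s(a')\le T$. Then $\|\pi(a')\|\le1$, and since $a$ maximizes (6),

$$\theta\cdot\pi(a')\le\theta\cdot\pi(a)+2\Gamma+3\le\theta\cdot\zeta+2\Gamma+4\le\|\theta\|/(4n).$$

By Lemma 8, $\phi_\theta\circ\pi$ maps $a'$ into the unit ball. This is (5) for the new scale $T/\rho$. □

A *phase* is a maximal sequence of rounds with the same $\pi$. There are at most $J+1$ phases.

**Lemma 10.** *The expected number of rounds in a phase is $O(n^4\Theta)$.*

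*Proof.* For each target define

$$H_\zeta(\theta,t)=\mathbb E\max_a\big(\theta\cdot(\pi(a)-\zeta)+g\cdot a-s(a)/t\big),\qquad \Psi_\zeta(t)=\min_{\|\theta\|\le\Theta+1}H_\zeta(\theta,t).$$

The function $\Psi=\sum_\zeta\Psi_\zeta$ is nondecreasing and is fixed throughout the phase. Taking $\theta=0$ gives $\Psi_\zeta\le\Gamma$. Taking a row of $B^*$ gives $\Psi_\zeta\ge-2(\Theta+1)-\Gamma$. So the range of $\Psi$ has length $O(n\Theta)$.

Condition on the history before a round of scale $T$, and fix $0<t\le T/2$. Consider a target $\zeta$, and let $\theta^\circ$ attain $\Psi_\zeta(T)$. Index by $k$ the steps actually executed for this target, and write $g_k$, $a_k$ and $\tilde\theta_k=\theta_k+\xi$ for their data.

Let $h_k(\theta)$ be the maximum inside $H_\zeta(\theta,T)$ for $g=g_k$. By (6), $u_k=\pi(a_k)-\zeta$ is a subgradient of $h_k$ at $\tilde\theta_k$. Moreover $\|u_k\|\le2$ and $\tilde\theta_{k+1}=\tilde\theta_k-\eta u_k$. As in the analysis of online gradient descent [Zinkevich, 2003], telescoping $\|\tilde\theta_k-\theta^\circ\|^2$ gives

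$$\sum_k\big(h_k(\tilde\theta_k)-h_k(\theta^\circ)\big)\le\sum_ku_k\cdot(\tilde\theta_k-\theta^\circ)\le\frac{(\Theta+2)^2}{2\eta}+2\eta K=2\varepsilon K.$$

Both $\tilde\theta_k$ and the event that step $k$ is executed are determined before $g_k$ is drawn. Therefore

$$\mathbb E\sum_k\big(H_\zeta(\tilde\theta_k,T)-\Psi_\zeta(T)\big)\le2\varepsilon K.\tag{7}$$

Since $\|\tilde\theta_k\|\le\Theta+1$, we have $H_\zeta(\tilde\theta_k,t)\ge\Psi_\zeta(t)$. Lemma 1 then gives, conditionally on everything before step $k$,

$$\Pr[s(a_k)\ge2t]\le\big(H_\zeta(\tilde\theta_k,T)-\Psi_\zeta(T)\big)+\big(\Psi_\zeta(T)-\Psi_\zeta(t)\big)+\varepsilon.$$

Let $X$ count the samples of the round with $s(a)\ge2t$. Summing over steps and targets, and using (7), we obtain

$$\mathbb EX\le K\big(\Psi(T)-\Psi(t)+6n\varepsilon\big).$$

If the phase continues with a scale $T^+\ge t$, Lemma 9(ii) shows that every removed simplex includes such a sample. In that case $X\ge K/(64n^3)$. By Markov's inequality,

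$$\Pr[T^+\ge t]\le64n^3\big(\Psi(T)-\Psi(t)\big)+384n^4\varepsilon.$$

The last term is less than $1/4$, so Lemma 2 applies with $\alpha=64n^3$. □

*Proof.* (of Theorem 2.) When Algorithm 1 stops, the rows it returns have slack zero at $\hat p$ and their hull contains $z$. As explained after Lemma 3, this solves the problem.

By Lemma 10 and the bound on cuts, the expected number of rounds is polynomial. We always have $\Delta/T\le2\kappa\kappa_1\rho^{J+1}$, so Step 2 needs only a moderate $U$. Every round thus has polynomial expected cost, whatever its history.

It remains to bound the sizes of the numbers. The objects $\pi$, $\theta$ and $g$ are short. Each new $\hat p$ is computed afresh from $n+1$ values of $b$. Every scale, including those in Lemma 6, is a slack at $\hat p$ times a short number. Every query point is $\hat p$ plus such a slack times a short vector. Hence all encoding lengths are polynomially bounded. □

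*Proof.* (of Theorem 1.) Introduce variables $x_{i,j}=2^jx_i$ through the equations $x_{i,0}=x_i$ and $x_{i,j+1}=2x_{i,j}$. Binary expansion rewrites $Fx\le d$ with coefficients in $\{0,\pm1\}$. The dimension grows polynomially, the box implies a box in the new variables, and dual solutions translate back by substitution.

We may therefore merge all explicit inequalities into $A$, enlarging $n$, $M$ and $R$ as needed. Add the implied inequalities

$$0\le0,\qquad(M+1)x_i\le(M+1)R\quad(i\in[n]),\qquad-(M+1)\sum_ix_i\le(M+1)nR.$$

If a row occurs more than once, keep its smallest right-hand side. One call to the given oracle and a scan of the explicit rows implement the oracle of Theorem 2.

The last $n+1$ rows occur only once. They form a simplex $B_0$ containing every $z$ with $\|z\|_1\le1/(n+2)$. Apply Theorem 2 to

$$z=c/Y,\qquad\text{where }Y=1+(n+2)!\,(M+1)^n\|c\|_1,$$

and let $\lambda$ and $p$ be the solutions found. The zero row ensures that $b^*(p)\ge0$.

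If $b^*(p)=0$, then $p$ is feasible for (1), and $Y\lambda$ is a dual solution of value $c\cdot p$. Both are then optimal.

Conversely, suppose that (1) is feasible, so that $b(0)=0$. By Cramer's rule, its dual has a basic optimal solution $y$ with $\|y\|_1<Y$. Put weights $y/Y$ on the rows and the remaining positive weight on the zero row. This is optimal for (2), because $Y$ times any solution of (2) is dual feasible for (1). By complementary slackness the zero row has slack zero at $p$, that is, $b^*(p)=0$. We may therefore report infeasibility when $b^*(p)>0$. □

*Proof.* (of Corollary 1.) The convex closure is (2) with $A=\{0,1\}^n$. Sorting the coordinates of $z$ gives a maximal chain of sets, which serves as $B_0$.

For transport with marginals on $[m]$, encode a tuple $t$ by the indicators of $t_i>j$ for $1\le j<m$, and let $z$ list the corresponding tail probabilities. Sorting in decreasing order, with ties broken by smaller $j$, again gives $B_0$.

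For an auction on an item set $V$, the dual of the configuration LP minimizes $\sum_iu_i+p(V)$ subject to $u_i+p(S)\ge v_i(S)$ and $p\ge0$. A most violated inequality is found with one demand query and one value query per bidder. By monotonicity, items of negative price can be offered at price zero and then added to the bundle.

The box with $R=1+\sum_iv_i(V)$ is slack at every optimum, so Theorem 1 solves both programs. If a Walrasian equilibrium exists, every optimal $p$ is a vector of Walrasian prices [Bikhchandani and Mamer, 1997]. □

## 4 Lower bounds

The bounds in this section count oracle calls only, and allow unlimited computation between calls.

### 4.1 Deterministic algorithms

**Theorem 3.** *A deterministic algorithm that evaluates the convex closure of every $f:2^{[n]}\to\mathbb Q$ at $z=(\frac12,\dots,\frac12)$ needs at least $2^{n-1}$ minimization and evaluation calls in the worst case. The same bound holds for (1) with $n+1$ variables and $M=1$.*

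*Proof.* An adversary keeps a family of *revealed* sets with fixed values. For an affine function $h$, let $f_h$ take these values on the revealed sets and agree with $h$ elsewhere. Let $\mathcal U$ consist of those $h$, with all coefficients in $(-1,1)$, such that:

- $h(S)<f_h(S)$ for every revealed $S$; and
- under $f_h$, the answer to every past minimization is strictly better than every unrevealed set.

The set $\mathcal U$ is open. The adversary keeps it nonempty, and keeps every past answer optimal among the revealed sets.

On a query $p$, it chooses a rational $h\in\mathcal U$ for which no unrevealed set ties with another set in $f_h(S)-p(S)$. This excludes only finitely many hyperplanes. It answers with a minimizer $S$. If $S$ is new, it is revealed with value $h(S)+\delta$, where the rational $\delta>0$ is small enough that $S$ remains the unique minimizer. An evaluation of a new set is also answered by $h(S)+\delta$. In both cases $h$ stays in $\mathcal U$ and past answers stay optimal.

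After fewer than $2^{n-1}$ calls, two complementary sets are still unrevealed. For every $h\in\mathcal U$ we have $f_h\ge h$, with equality on this pair. So the convex closure of $f_h$ at $z$ equals $h(z)$, and the answers do not determine this number.

The same number is the maximum of $z\cdot p-\tau$ subject to $p(S)-\tau\le f_h(S)$ for all $S$ and $\|(p,\tau)\|_\infty\le1$. This proves the second statement. □

### 4.2 Large coefficients and arbitrary violated inequalities

**Theorem 4.** *Consider randomized algorithms that find the optimal value with probability greater than $1/2$ on every instance.*

*(i) For (2) with $n=1$ and $M\ge3$, at least $M-1$ calls are needed in the worst case.*

*(ii) For (1) with $M=1$ and $n\ge4$, at least $2^{n-2}-2$ calls are needed in the worst case if the oracle may return any violated inequality.*

**Construction.** Let $q=20M^2$. For $1\le k<M$, choose $d_k$ independently and uniformly among the integers in $(q^k,2q^k]$. Put $r_M=0$ and $r_k=r_{k+1}-d_k$. Take $A=\{0,\dots,M\}$, $b(0)=0$, $b(k)=kr_k$, $z=1/2$ and $B_0=\{0,M\}$. The optimal value of (2) is $r_1/2$. The oracle breaks ties toward larger rows.

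*Proof.* (i) Consider an algorithm making at most $M-2$ calls, and fix its random choices. Run it against a restricted oracle whose $i$th answer maximizes only over $\{0\}\cup\{j,\dots,M\}$, where $j=M-i$. The $i$th query $p$ then depends only on $r_{j+1},\dots,r_M$.

If the true answer differs, some $1\le k<j$ has $k(p-r_k)\ge\max\{0,j(p-r_j)\}$. Then $p\ge r_1$ and $(j-k)(p-r_j)\le k(r_j-r_k)$, so

$$|p-r_j|\le M(r_j-r_1)\le4Mq^{j-1}.$$

Given $r_{j+1},\dots,r_M$, the number $r_j$ is uniform on $q^j$ integers. This event thus has probability at most $9M/q$.

The restricted answers are independent of $d_1$, so they lead to the correct value with probability at most $1/q$. The overall success probability is at most $(9M^2+1)/q\le1/2$.

(ii) Let $m=n-2$, and use the construction with $2^m-1$ in place of $M$. Maximize $t/2-y$ subject to

$$x_i=t+\sum_{j<i}x_j\quad(0\le i<m),\qquad x(S)-y\le b\Big(\sum_{i\in S}2^i\Big)\quad(S\subseteq\{0,\dots,m-1\}),$$

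within a sufficiently large box that depends only on $m$. All coefficients lie in $\{0,\pm1\}$. The equations force $x_i=2^it$, and the optimal value is $r_1/2$.

Let the oracle report a violated side of an equation whenever there is one. Any other query can be answered with one call at $t$ to the oracle of part (i). The bound follows. □

## 5 Open Question

Theorem 1 is independent of the objective and of all right-hand sides but, like Tardos's theorem, it depends on the encoding length of the explicit matrix $F$. For line search, that matrix encodes the direction. Our result therefore does not supersede the bound of [Goemans et al., 2017], which is deterministic and holds for every direction when $f$ is submodular. Can the dependence on the entries of $F$ be removed from (1) while $b$ remains arbitrary? Our proof uses it through Lemma 4, which needs the weights of an optimal basis to lie within a moderate ratio of one another.

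## References

[Altschuler and Boix-Adserà, 2023] Altschuler, J. M. and Boix-Adserà, E. Polynomial-time algorithms for multimarginal optimal transport problems with structure. *Mathematical Programming*, 199.

[arXiv:2612.15390] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. Preprint, 2026.

[Barvinok and Samorodnitsky, 2001] Barvinok, A. and Samorodnitsky, A. The distance approach to approximate combinatorial counting. *Geometric and Functional Analysis*, 11.

[Bikhchandani and Mamer, 1997] Bikhchandani, S. and Mamer, J. W. Competitive equilibrium in an exchange economy with indivisibilities. *Journal of Economic Theory*, 74.

[Blumrosen and Nisan, 2009] Blumrosen, L. and Nisan, N. On the computational power of demand queries. *SIAM Journal on Computing*, 39.

[Clarkson, 1995] Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42.

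[Dadush et al., 2021] Dadush, D., Koh, Z. K., Natura, B., and Végh, L. A. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. In *ESA*.

[Dadush et al., 2022] Dadush, D., Végh, L. A., and Zambelli, G. On finding exact solutions of linear programs in the oracle model. In *SODA*. Also arXiv:2606.11820.

[Frank and Tardos, 1987] Frank, A. and Tardos, É. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7.

[Goemans et al., 2017] Goemans, M. X., Gupta, S., and Jaillet, P. Discrete Newton's algorithm for parametric submodular function minimization. In *IPCO*.

[Grötschel et al., 1988] Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer.

[Gupta and Zhu, 2026] Gupta, S. and Zhu, A. Faster parametric submodular function minimization by exploiting duality. arXiv:2603.08672.

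[Jiang, 2022] Jiang, H. Minimizing convex functions with rational minimizers. *Journal of the ACM*, 70.

[Klivans and Spielman, 2001] Klivans, A. R. and Spielman, D. Randomness efficient identity testing of multivariate polynomials. In *STOC*.

[Megiddo, 1979] Megiddo, N. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4.

[Mulmuley et al., 1987] Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. Matching is as easy as matrix inversion. *Combinatorica*, 7.

[Radzik, 1998] Radzik, T. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*. Springer.

[Tardos, 1986] Tardos, É. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34.

[Zinkevich, 2003] Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
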